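# A Sharp Discount Threshold for Cost-Independent Artificial Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zadorojniy, Even and Shwartz solve a Markov Decision Process (MDP) by adding an artificial constraint and following the path of optimal policies as the level of the constraint varies. For MDPs with a coupling property, they choose the constraint from the transition probabilities alone so that the path is short for every cost vector. We determine how well such cost-independent constraints can perform on general irreducible discounted MDPs. Fix the number of actions $k\ge2$ and the discount factor $\beta$, and let $n$ be the number of states. If $\beta\le 1/k$, one explicit constraint gives a path of at most $n(k-1)+1$ policies. If $\beta>1/k$, the worst-case length for the best nonconstant cost-independent constraint is $2^{\Theta(\sqrt n)}$. The main result is the lower bound: there is a single transition function, with $O(\sqrt n)$-bit probabilities, on which every nonconstant constraint has a path of length $2^{\Omega(\sqrt n)}$ for some cost vector. The matching upper bound is attained by a random constraint, for all cost vectors simultaneously.

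**Keywords:** Markov Decision Process (MDP), Constrained MDP, Shadow-Vertex Rule, Discount Factor, Lower Bounds, Subset Sums.

## 1 Introduction

Markov Decision Processes (MDPs) with a fixed discount factor are among the best behaved linear programs. Let $n$ be the number of states, $k$ the number of actions and $\beta<1$ the discount factor. Ye [16] proved that, for every fixed $\beta$, policy iteration and the simplex method with Dantzig's rule are strongly polynomial. The superpolynomial lower bounds for discounted policy iteration [9, 18] therefore let $\beta$ tend to one.

Zadorojniy, Even and Shwartz [17] proposed a different method. Besides the true cost vector $c$, they introduce an artificial cost vector $d$ and constrain the artificial cost to equal $\alpha$. As $\alpha$ varies, the optimal policies trace a path $\Gamma^*$, which passes through an optimal policy of the MDP. Following this path amounts to the Gass–Saaty shadow-vertex rule [7]. Their first algorithm uses a zero-one vector $d$, and they leave its worst case open. Their second algorithm computes $d$ from the transition probabilities. Under a coupling property, this $d$ guarantees a path of length at most $nk$ for every $c$. Even and Zadorojniy [5] obtained a faster algorithm for controlled random walks. Auxiliary vectors that guarantee a linear number of pivots were studied earlier for linear complementarity problems [14].

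To see how far this method extends, one must consider every choice of $d$. The classical exponential shadows [6, 8, 13] concern one specially chosen pair $(c,d)$. Black [2] constructed linear programs in which, from a given vertex, every auxiliary objective yields an exponential path. His polytopes are cubes with vertices cut off, rather than the products of simplices that arise from MDPs, and no bound is given on their encoding length. A recent exponential lower bound for MDPs [19] concerns the straight line complexity of the central path.

**Contribution.** We let $d$ depend arbitrarily on the transition probabilities and on $\beta$, but not on $c$. We exclude only vectors $d$ that give all policies the same artificial cost. For irreducible MDPs with fixed $k\ge 2$ and fixed $\beta$, we prove that the best achievable worst-case length of $\Gamma^*$ is

- at most $n(k-1)+1$ if $\beta\le 1/k$, and
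- $2^{\Theta(\sqrt n)}$ if $\beta>1/k$.

For example, with two actions and $\beta=0.51$, no cost-independent choice of the constraint makes the method polynomial, whatever effort is spent on computing it. This remains true if the method stops at the first optimal policy. The hard instances have polynomial encoding length, and for $k=2$ their polytopes are combinatorial cubes. Unlike in [2], the cost vector is chosen after the constraint.

We also show that the zero-one vector of [17] has paths of length $2^{\Omega(n)}$, except when $k=2$ and $\beta\le1/2$. A random perturbation of this vector attains the bound $2^{O(\sqrt n)}$.

Several ingredients are borrowed. For $k=2$ and $\beta<1/2$, the linear bound is a known sufficient condition for indexability of restless bandits [1]. The union bound behind the $2^{O(\sqrt n)}$ estimate follows the smoothed analysis of local search [4]. Repeated folding goes back to Klee and Minty [10] and, for MDPs, to [12]. The density of random subset sums is due to Lueker [11]. The new element is a mechanism that cancels an arbitrary artificial cost to exponential precision whenever $\beta k>1$.

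**Organization.** Sec. 2 contains the definitions, and Sec. 3 proves the upper bounds. In Sec. 4 and 5 we introduce two properties, alternation and density. Sec. 6 uses them to prove the lower bound. We end with a discussion of the scope of the results.

## 2 Background

### 2.1 Definition of The Path

The states form a set $X$ of size $n$, and the actions are $U=\{0,\dots,k-1\}$, where $k\ge2$. The transition probabilities are $P(y|x,u)$, and $\beta\in(0,1)$. Policies are stationary and deterministic unless stated otherwise. We call $P$ *irreducible* if the transition matrix $P_\pi$ of every policy $\pi$ is irreducible. See [15] for the standard theory. Norms without a subscript are maximum norms.

For $g\in\mathbb R^{X\times U}$, let $V_g^\pi\triangleq(I-\beta P_\pi)^{-1}g_\pi$, where $g_\pi(x)=g(x,\pi(x))$. Given an initial state $x_0$, the true and artificial costs are
$$C(\pi)\triangleq(1-\beta)V_c^\pi(x_0),\qquad D(\pi)\triangleq(1-\beta)V_d^\pi(x_0).$$
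These definitions extend to randomized stationary policies. The problem CMDP($\alpha$) is to minimize $C$ over such policies subject to $D=\alpha$.

Let $\Gamma^*=\Gamma^*(P,c,d)$ be the set of deterministic policies that are optimal for CMDP($\alpha$) for some $\alpha$. The *uniqueness property* holds if each of them is the only optimal stationary policy for its value of $\alpha$. We write $\pi^{i,u}$ for the policy obtained from $\pi$ by switching state $i$ to action $u$.

**Theorem 1 ([17, Lemmas 3 and 17, Coro. 18])** *Let $P$ be irreducible.*

1. *Given $c$, $d$ and $\varepsilon\in(0,1)$, uniqueness can be obtained by adding to $c$ a vector of norm at most $\varepsilon$ whose entries have $O(n\log k+\log(1/\varepsilon))$ bits.*
2. *Under uniqueness, $\Gamma^*$ is a path along which $D$ strictly increases and consecutive policies differ in one state.*

If $D$ is constant, then the constraint is vacuous, and finding the first policy of $\Gamma^*$ is the original problem. We call $d$ *nonconstant* if $D$ is not constant.

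**Definition 1** *For fixed $k$ and $\beta$, let*
$$\operatorname{len}(n)\triangleq\max_P\ \min_d\ \max_c\ |\Gamma^*(P,c,d)|,$$
*where $P$ is irreducible with $n$ states, $d$ is nonconstant, and $c$ is such that uniqueness holds.*

Constants in asymptotic notation may depend on $k$ and $\beta$, and on nothing else.

### 2.2 Reduced Costs

The *reduced artificial cost* of $(i,u)$ with respect to $\pi$ is
$$r^\pi(i,u)\triangleq d(i,u)+\beta\sum_yP(y|i,u)V_d^\pi(y)-V_d^\pi(i).$$
For any two policies $\pi$ and $\tau$,
$$V_d^\tau-V_d^\pi=(I-\beta P_\tau)^{-1}\big(r^\pi(x,\tau(x))\big)_{x\in X}.\tag{1}$$

**Proposition 2** *Let $P$ be irreducible and let $\tau=\pi^{i,u}$. Then $D(\tau)-D(\pi)$ has the sign of $r^\pi(i,u)$. If this sign is positive, then $\sum_x\big(V_d^\tau(x)-V_d^\pi(x)\big)\ge r^\pi(i,u)$.*

**Proof:** The vector of reduced costs in Eq. 1 vanishes outside state $i$. The matrix $\sum_{t\ge0}\beta^tP_\tau^t$ has positive entries, and its diagonal entries are at least one. ■

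Let $\pi_0$ be the policy that always chooses action $0$. We call $d$ *normalized* if $d(x,0)=0$ for every $x$. By Eq. 1, replacing $d$ by $r^{\pi_0}$ normalizes it and changes $D$ by a constant. Neither this replacement nor multiplication of $d$ by a positive number affects $\Gamma^*$, its order, or uniqueness. A nonconstant vector remains nonzero after normalization.

## 3 Constraints with Short Paths

In this section $P$ is irreducible. For both constraints below, $\pi_0$ is the unique minimizer of $D$. Hence the first policy of the path is known in advance.

### 3.1 A Linear Bound: when $\beta\le1/k$

**Theorem 3** *Let $\beta\le1/k$ and $d(x,u)=u$. Then $|\Gamma^*|\le n(k-1)+1$ for every $c$ for which uniqueness holds.*

**Proof:** The entries of $V=V_d^\pi$ lie in $[0,(k-1)/(1-\beta)]$. If one of them is zero, then irreducibility implies that $\pi=\pi_0$ and $V=0$. Hence $\max V-\min V<(k-1)/(1-\beta)$ for every $\pi$. Now
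$$r^\pi(i,u)=u-\pi(i)+\beta\sum_y\big(P(y|i,u)-P(y|i,\pi(i))\big)V(y).$$
The last term has absolute value less than $\beta(k-1)/(1-\beta)\le1$. By Proposition 2, a switch increases $D$ if and only if it increases the action. Each state is therefore switched at most $k-1$ times along $\Gamma^*$. ■

### 3.2 A Subexponential Bound: every $\beta$

Let $s\triangleq\lceil\sqrt n\rceil$, $Z\triangleq2nk^{2s}$ and $\varepsilon\triangleq(1-\beta)/(2Z)$. Choose $\xi(x,u)$ independently and uniformly from $\{0,\dots,Z-1\}$, and put
$$d(x,u)\triangleq\mathbf 1[u\ne0]+\varepsilon\,\xi(x,u).\tag{2}$$
Then $0\le V_d^{\pi_0}<1/2$, so $r^{\pi_0}(x,u)>0$ for $u\neq0$. By Eq. 1, $\pi_0$ is the unique minimizer of $D$.

**Theorem 4** *Fix an irreducible $P$ and any $\beta\in(0,1)$. With probability at least $1-2^{-s}$, the vector $d$ of Eq. 2 satisfies*
$$|\Gamma^*(P,c,d)|\le \frac{5n^2k^{3\lceil\sqrt n\rceil}}{(1-\beta)^2}$$
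*simultaneously for all $c$ for which uniqueness holds.*

**Proof:** Call a step from $\pi$ to $\pi^{i,u}$ *small* if $0<r^\pi(i,u)\le\varepsilon$. We show that, with the stated probability, no sequence of $k^{s-1}$ consecutive small steps exists.

Such a sequence visits $k^{s-1}+1$ distinct policies, so it switches at least $s$ distinct states. Let $i_1,\dots,i_s$ be the first $s$ of them, ordered by the time of their first switch. Suppose the first switch of $i_l$ leads from $\tau_l$ to $\tau_l^{i_l,u_l}$. Then $\tau_l$ agrees with $\tau_1$ outside $\{i_1,\dots,i_{l-1}\}$, and $u_l\ne\tau_1(i_l)$. The number of lists $(\tau_l,i_l,u_l)_{l\le s}$ with these properties is at most
$$k^n(nk)^sk^{s(s-1)/2}\le(nk^{2s})^s.$$

Fix one list. The number $r^{\tau_l}(i_l,u_l)$ equals $d(i_l,u_l)$ plus a linear function of the entries of $d$ used by $\tau_l$. None of $\tau_1,\dots,\tau_l$ uses the pair $(i_l,u_l)$. Thus $d(i_l,u_l)$ has coefficient one in the $l$th reduced cost and does not occur in the earlier ones. Given all other entries of $d$, at most one value of $\xi(i_l,u_l)$ makes the $l$th step small. Applying this for $l=s,s-1,\dots,1$ shows that all $s$ steps are small with probability at most $Z^{-s}$. The union bound gives a failure probability of at most $2^{-s}$.

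The sum $\sum_xV_d^\pi(x)$ lies in $[0,2n/(1-\beta)]$. By Proposition 2, it increases at every step of $\Gamma^*$, and by more than $\varepsilon$ at every step that is not small. There are thus at most $8n^2k^{2s}/(1-\beta)^2$ steps that are not small. They cut the path into segments of at most $k^{s-1}$ policies each, and the theorem follows. ■

## 4 The Alternation Property

In this section $P$ need not be irreducible. Let $V_\lambda$ be the optimal value vector for the cost $c+\lambda d$, and let
$$Q_\lambda(x,u)\triangleq c(x,u)+\lambda d(x,u)+\beta\sum_yP(y|x,u)V_\lambda(y).$$

**Definition 2 (alternation)** *The triple $(P,c,d)$ has $M$ alternations with margin $\eta\in(0,1]$ if there are a state $z$, actions $u_0\neq u_1$ and numbers $-1\le\lambda_0<\dots<\lambda_M\le1$ such that*
$$Q_{\lambda_i}(z,u_{i\bmod2})+\eta\le Q_{\lambda_i}(z,u)\qquad\text{for all } i \text{ and all } u\ne u_{i\bmod 2}.$$

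**Lemma 5** *Suppose $(P,c,d)$ has $M$ alternations with margin $\eta$, and $\|c\|+\|d\|\le H$. Let $\varepsilon\triangleq\eta(1-\beta)^2/(3(1+H))$. Let $P'$ be irreducible, with $\|P'(\cdot|x,u)-P(\cdot|x,u)\|_1\le\varepsilon$ for all $x,u$. Then there is a vector $c'$ such that:*

1. *Uniqueness holds for $(P',c',d)$, and the entries of $c'$ have $O(n+\log(1/\varepsilon))$ bits.*
2. *The path $\Gamma^*(P',c',d)$ contains at least $M$ policies up to and including its first minimizer of $C$.*

**Proof:** Round $c-d$ and apply Theorem 1(1). This gives a vector $c'$ that satisfies part (1) and $\|c'-(c-d)\|\le\varepsilon$. Let $Q'_\lambda$ be defined for $P'$ and the cost $c'+(1+\lambda)d$. For $|\lambda|\le1$ we have $\|V_\lambda\|\le H/(1-\beta)$, so
$$\|Q'_\lambda-Q_\lambda\|\le\varepsilon+\frac{\varepsilon H}{1-\beta}+\beta\|Q'_\lambda-Q_\lambda\|.$$
Hence $\|Q'_\lambda-Q_\lambda\|\le\eta/3$, and $u_{i\bmod2}$ is the only minimizer of $Q'_{\lambda_i}(z,\cdot)$.

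For $1\le i\le M$, let $\tau_i$ be optimal from every state for $P'$ and $c'+(1+\lambda_i)d$. It minimizes $C+(1+\lambda_i)D$ over all stationary policies, so $\tau_i\in\Gamma^*$. Since $1+\lambda_i>0$, we also have $D(\tau_i)\le D(\pi^*)$ for every minimizer $\pi^*$ of $C$.

The parameters $\lambda$ for which a given policy is optimal from every state form an interval. If $\tau_i=\tau_j$ with $i<j$, then this policy is optimal at both $\lambda_i$ and $\lambda_{i+1}$. It would have to choose both $u_0$ and $u_1$ in state $z$. Hence $\tau_1,\dots,\tau_M$ are distinct. ■

**Forbidding actions.** In our constructions we specify a nonempty set of *allowed* actions in each state, and define $c$ only on these. Suppose $|c(x,u)|+\|d\|\le H_0$ for all allowed pairs. Give every other action the cost $1+2H_0/(1-\beta)$. For $|\lambda|\le1$, the optimal values of the restricted MDP have norm at most $H_0/(1-\beta)$. They therefore solve the optimality equations of the full MDP, and every forbidden action is worse than the best action by at least one. Thus it suffices to verify alternation in the restricted MDP.

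**Folding.** Define functions on $[-1,1]$ by
$$F_0(\lambda)\triangleq\lambda,\qquad F_{j+1}(\lambda)\triangleq2|F_j(\lambda)|-1.$$
By induction, $F_j$ takes the values $1$ and $-1$ alternately at the $2^j+1$ points $-1+2i/2^j$, and is linear between them.

### 4.1 An Example: the zero-one constraint

The following example shows folding in its simplest form. It answers the question left open in [17] about their first algorithm.

**Proposition 6** *Let $d(x,u)=\mathbf 1[u\ne0]$. If $k\ge3$, or if $k=2$ and $\beta>1/2$, then for every $n\ge4$ there is an irreducible MDP with the uniqueness property and $|\Gamma^*|\ge2^{\lfloor n/2\rfloor-2}$.*

**Proof:** Let $N=\lfloor n/2\rfloor-1$. The states are $A_a,B_a$ for $0\le a\le N$, with one extra absorbing state if $n$ is odd. The states $A_0$ and $B_0$ are absorbing, and their allowed actions are $1$ and $0$, respectively. For $a\geq1$, the state $B_a$ allows only action $1$, at a true cost $c_a$. All other allowed true costs are zero. Thus $V_\lambda(A_0)=\lambda/(1-\beta)$ and $V_\lambda(B_0)=0$.

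If $k\ge3$, the state $A_a$ allows actions $1$ and $2$, which lead to $A_{a-1}$ and $B_{a-1}$, respectively. The state $B_a$ moves to each of these with probability $1/2$. Put $\beta'=\beta$.

If $k=2$, use actions $0$ and $1$ in $A_a$ instead. Make the same moves with probability $1-p$, where $p=(1-\beta)/\beta<1$. With probability $p$, action $0$ leads to $A_0$ and action $1$ leads to $B_0$. Note that $\beta pV_\lambda(A_0)=\lambda$. Put $\beta'=\beta(1-p)>0$.

In both cases, $f_a\triangleq V_\lambda(A_a)-V_\lambda(B_a)$ satisfies $f_a=-\beta'|f_{a-1}|/2-c_a$. Let $g_0=1/(1-\beta)$ and $c_a=g_a=-\beta'|g_{a-1}|/4$. Then $f_a=g_aF_a$. The two allowed actions of $A_N$ differ in value by $\beta'f_{N-1}$, which gives $2^{N-1}$ alternations. Apply Lemma 5 with a nearby $P'$ whose entries are all positive. ■

In this example the two actions of $A_a$ contribute exactly the same multiple of $\lambda$, because $P$ was fitted to $d$. For the main theorem we must obtain this cancellation with $P$ fixed before $d$.

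## 5 The Density Property

A set is *$\delta$-dense* in an interval if every point of the interval is within distance $\delta$ of the set. The following lemma is a variant of Lueker's theorem [11]. Its proof appears in Appendix A.

**Lemma 7** *Let $w\ge1$ and $p=1/(7w)$. Let $L\ge1$ and $t\ge28(L+2)/p$ be integers. Let $Y_1,\dots,Y_t$ be independent, with $Y_j$ uniform on $[0,w_j]$ and $1\le w_j\le w$. With probability at least $1-\exp(-pt/8)$, the subset sums of $Y_1,\dots,Y_t$ are $2^{-L-1}$-dense in some interval of length $pt/8$.*

We need weights that retain this property after an adversary multiplies them by numbers of its choice. Call a real number *usable* if its absolute value lies in $[\beta/2,28]$. For $\omega\in[0,1]^m$ and $\Delta\in\mathbb R^m$, let
$$\Sigma(\omega,\Delta)\triangleq\Big\{\frac1m\sum_{j\in S}\omega_j\Delta_j\ :\ S\subseteq\{j:\Delta_j\text{ is usable}\}\Big\}\subseteq[-28,28].$$
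Put $p\triangleq\beta/392$ and $\ell\triangleq\beta p/128$. It is important that $\ell$ depends only on $\beta$.

**Definition 3 (density)** *Given $L$, the vector $\omega$ is* dense for $\Delta$ *if $\Sigma(\omega,\Delta)$ is $2^{-L}$-dense in some interval of length $\ell$.*

**Lemma 8** *For every integer $L\ge3$ there are $m,R=\Theta(L)$ and $\omega^1,\dots,\omega^R\in[0,1]^m$ with the following property. If $\Delta\in\mathbb R^m$ has at least $m/8$ usable entries, then $\omega^e$ is dense for $\Delta$ for at least $7R/8$ indices $e$.*

**Proof:** Let $t=\lceil28(L+2)/p\rceil$, $m=8t$ and $R=\lceil1024(L+7)/p\rceil$. Choose all the numbers $\omega^e_j$ independently and uniformly from $[0,1]$.

Fix a set of fewer than $2^{L+7}$ usable numbers such that every usable number is within $2^{-L-1}$ of the set. A *grid vector* has exactly $t$ nonzero entries, all from this set. There are at most $2^{8t(L+7)}$ grid vectors.

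Fix a grid vector $\Delta$ and an index $e$. The $t$ numbers $Y_j=(2/\beta)\,\omega^e_j|\Delta_j|$ with $\Delta_j\neq0$ satisfy the hypothesis of Lemma 7 with $w=56/\beta$. Complementing $S$ on the negative entries shows that $\Sigma(\omega^e,\Delta)$ is a translate of their set of subset sums, scaled by $\beta/(2m)$. Hence, except with probability $\exp(-pt/8)$, it is $2^{-L-1}$-dense in an interval of length $\frac{\beta}{2m}\cdot\frac{pt}8=\ell$.

These failures are independent for different $e$. Since $pt\ge140$, the probability of more than $R/8$ failures is at most
$$2^R\exp(-ptR/64)\le \exp(-ptR/128)\le \exp(-8t(L+7)).$$
By the union bound, some choice of the weights has at most $R/8$ failures for every grid vector.

Given an arbitrary $\Delta$ as in the lemma, round $t$ of its usable entries to the grid and discard the others. Rounding changes each sum by at most $2^{-L-1}$, and the lemma follows. ■

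## 6 A Lower Bound: when $\beta>1/k$

The construction cancels the artificial cost in two steps. First, $h$ consecutive decisions offer $k^h$ options, so two options have artificial costs within about $k^{-h}$ of each other. Second, the costs incurred after these decisions are discounted by $\beta^h$, which is much larger than $k^{-h}$. Dense subset sums placed there can close the remaining gap. These sums must be on the scale of $d$ itself. We obtain this scale from the part of the MDP in which $d$ is largest.

### 6.1 Notation

Since $\beta k>1$, there is a constant $h$ such that $K\triangleq k^h$ and $b\triangleq\beta^h$ satisfy
$$b\,(K-33)\ge10^6/\ell.\tag{3}$$
This is the only use of the assumption $\beta>1/k$. Let $\kappa\triangleq b/(2K)$ and $G\triangleq b\ell/4$.

Given an integer $N\geq1$, let $L\ge3$ be the least integer such that
$$\eta\triangleq2^{-L}\le\tfrac13\,G(\kappa/2)^N.\tag{4}$$
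Take $m$, $R$ and $\omega^1,\dots,\omega^R$ from Lemma 8. Then $L,m,R=\Theta(N)$.

### 6.2 Description of The Transitions

A *tree* has one state for every word over $U$ of length less than $h$. Its root is the empty word, and each of the first $h-1$ actions is appended to the current word. The $h$ actions taken from the root spell a number $x\in\{0,\dots,K-1\}$ in base $k$, called an *option*. With the last action the process leaves the tree, according to a distribution that depends on $x$. We use the same symbol for a tree and its root.

The MDP consists of three *stages*, indexed by $q\in\mathbb Z_3$. Each stage contains sinks, sources and trees. Let $\nu_q$ be the distribution that gives mass $1/3$ to each of the sinks, the sources and the roots of stage $q$, uniformly within each class. Stage $q$ is defined as follows.

**Sinks.** A sink is absorbing under every action. There is at least one, and one of them is denoted by $\bot$.

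**Sources.** There is a source $(a,x,j)$ for every $1\le a\le N$, $1\le x\le K-1$ and $1\le j\le m$. Action $1$ leads to a state drawn from $\nu_{q-1}$, and every other action leads to $\bot$. The $m$ sources with given $a$ and $x$ form the *group* $(a,x)$.

**Cells.** For every $1\le a\le N$ and $1\le e\le R$, the *cell* $(a,e)$ consists of two trees $A_{a,e}$ and $B_{a,e}$. The $N$ cells with a given $e$ form a *chain*. Put $A_{0,e}=B_{0,e}=\bot$. In both trees, option $0$ leads to $\bot$. An option $x\ge1$ leads

- to $A_{a-1,e}$ with probability $x/(2K)$;
- to $B_{a-1,e}$ with probability $(K-x)/(2K)$;
- in the tree $A_{a,e}$ only, to each source $(a,x,j)$ with probability $\omega^e_j/(2m)$;
- to $\bot$ with the remaining probability.

With one sink per stage there are $\Theta(N^2)$ states. Given a large $n$, take the largest $N$ for which this number is at most $n$, and add sinks until there are exactly $n$ states. Then $N=\Theta(\sqrt n)$. Denote the resulting transition function by $P$.

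### 6.3 Choice of A Chain

Fix a normalized vector $d\ne0$. From now on, the only allowed action of a state is $0$ unless we specify otherwise. Allowed actions have true cost zero unless we specify otherwise.

Call the sinks, sources and trees *units*. The options of a sink or a source are its actions. For a tree $T$, let $d(T,x)$ be the discounted artificial cost of the $h$ actions that spell $x$. Option $0$ of every unit has artificial cost zero. Define
$$\mu(z)\triangleq\max_x|d(z,x)|,\qquad w_q\triangleq\sum_z\nu_q(z)\mu(z),$$
where $z$ ranges over units and $x$ over their options.

Consider a state $y$ at depth $l$ in a tree $T$. Since $d$ is normalized,
$$\beta^ld(y,u)=d(T,yu0\cdots0)-d(T,y0\cdots0).$$
Moreover, $\nu_q(z)\ge1/(3n)$ for every unit $z$ of stage $q$. Therefore
$$0<\|d\|\le(6n/b)\max_qw_q.\tag{5}$$

Shift the indices cyclically so that $w_1=\max_qw_q$. In stage $0$ we allow only action $0$. All its units then have value zero, so the cycle of stages is cut.

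**Lemma 9** *There is a policy on stage $1$ for which $\sigma\triangleq\sum_z\nu_1(z)V_d(z)$ satisfies $|\sigma|\ge w_1/2$.*

**Proof:** In each unit of stage $1$, mark an option that attains $\mu(z)$. For one of the two signs, the units whose marked cost has that sign contribute at least half of $w_1$. Use the marked option in these units and option $0$ in the others. The value of a unit is a nonnegative combination of the chosen costs, in which its own cost has coefficient at least one. All nonzero chosen costs have the same sign, so nothing cancels. ■

Multiply $d$ by a positive number so that $|\sigma|=1$. Then $w_q\le2$ for all $q$, and $\|d\|=O(n)$ by Eq. 5. The rest of the construction takes place in stage $2$. There, the average of $\mu$ over the sources is at most $6$, and so is its average over the trees.

In stage $1$ we allow either the all-zero policy or the policy of Lemma 9. Put $\sigma'=0$ or $\sigma'=\sigma$ accordingly. A source $z$ of stage $2$ then has value $0$ under action $0$, and value $\lambda\Delta_z$ under action $1$, where
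$$\Delta_z\triangleq d(z,1)+\beta\sigma'.$$
Each source satisfies $|\Delta_z|\ge\beta/2$ for at least one of the two choices of $\sigma'$. Fix a choice for which this holds for at least half of the sources.

Let $\Delta^{a,x}\in\mathbb R^m$ list the numbers $\Delta_z$ of the group $(a,x)$. An option $x\geq1$ is *tunable* in the cell $(a,e)$ if $\omega^e$ is dense for $\Delta^{a,x}$. Define
$$\Psi_{0,e}\triangleq0,\qquad\Psi_{a,e}\triangleq\mu(A_{a,e})+\mu(B_{a,e})+15+\tfrac12\Psi_{a-1,e}.\tag{6}$$
A cell is *good* if it has at least $(K-1)/16$ tunable options and $\Psi_{a,e}\le1620$.

**Lemma 10** *Some chain contains at least $N/30$ good cells.*

**Proof:** The average of $|\Delta_z|$ is at most $7$, so at most a quarter of the sources have $|\Delta_z|>28$. Hence at least a quarter of the numbers $\Delta_z$ are usable.

Let $\phi$ be the fraction of groups with at least $m/8$ usable entries. Then $\phi+(1-\phi)/8\ge1/4$, so $\phi\ge1/7$. By Lemma 8, the option $x$ is tunable in $(a,e)$ for at least $1/8$ of the triples $(a,e,x)$. Let $\phi'$ be the fraction of cells with at least $(K-1)/16$ tunable options. Then $\phi'+(1-\phi')/16\ge1/8$, so $\phi'\ge1/15$.

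Averaging Eq. 6 shows that the average of $\Psi_{a,e}$ over the cells is at most $2(6+6+15)=54$. Hence at most $1/30$ of the cells have $\Psi_{a,e}>1620$. At least $1/30$ of all cells are therefore good, and the lemma follows. ■

Fix such a chain, and omit $e$ from the notation.

### 6.4 Cancellation and Folding

We allow a single action, $0$ or $1$, in each source. By choosing these actions in the group $(a,x)$, we can make
$$\frac1m\sum_j\omega_jV_\lambda(a,x,j)=\lambda\theta_x$$
for any desired $\theta_x\in\Sigma(\omega,\Delta^{a,x})$. Distinct pairs $(a,x)$ use disjoint groups, so these choices are independent. For a fixed $a$, put $\chi_x\triangleq d(A_a,x)+\frac b2\theta_x$.

Let $f_a(\lambda)\triangleq V_\lambda(A_a)-V_\lambda(B_a)$, and let $c_a$ be the true cost of the allowed action at the root of $B_a$. Seen from the root, option $x\ge1$ has the value
$$\begin{aligned}
\text{in }A_a:&\quad\lambda\chi_x+\kappa xf_{a-1}(\lambda)+\tfrac b2V_\lambda(B_{a-1}),\\
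\text{in }B_a:&\quad c_a+\lambda d(B_a,x)+\kappa xf_{a-1}(\lambda)+\tfrac b2V_\lambda(B_{a-1}).
\end{aligned}\tag{7}$$

In the next lemma, $o$ stands for the coefficient of an unwanted linear term in $f_{a-1}$.

**Lemma 11** *Let cell $a$ be good, $|o|\le\Psi_{a-1}$ and $|\tau|\le G$. Then there are distinct options $x,x'\ge1$ of equal parity, and choices of $\theta_x$ and $\theta_{x'}$, such that*
$$\big|\chi_x-\chi_{x'}+\kappa(x-x')o-\tau\big|\le\eta.$$

**Proof:** For a tunable option $x$, let $\bar\theta_x$ be the center of an interval of length $\ell$ in which $\Sigma(\omega,\Delta^{a,x})$ is $\eta$-dense. Then $|\bar\theta_x|\le29$. Put
$$\varphi_x\triangleq d(A_a,x)+\tfrac b2\bar\theta_x+\kappa xo.$$
Since $\kappa x\le1/2$, Eq. 6 gives $|\varphi_x|\le\Psi_a\le1620$.

At least $(K-1)/32$ tunable options have the same parity. By the pigeonhole principle and Eq. 3, two of them satisfy
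$$|\varphi_x-\varphi_{x'}|\le\frac{3240}{(K-1)/32-1}=\frac{103680}{K-33}\le\frac{b\ell}4=G.$$
The choice of $\theta_x$ brings $\chi_x+\kappa xo$ within $\eta/2$ of any point of $[\varphi_x-G,\varphi_x+G]$. The same holds independently for $x'$. The differences between points of these two intervals cover $[-G,G]$, as required. ■

**Lemma 12** *There is a vector $c$ with $\|c\|=O(n)$ such that $(P,c,d)$ has at least $2^{N/30-1}$ alternations with margin $\eta$.*

**Proof:** Let $j(a)$ be the number of good cells among $1,\dots,a$. We specify the cells in order, maintaining numbers $g_a$ and $o_a$ such that, for all $\lambda\in[-1,1]$,
$$\big|f_a(\lambda)-g_aF_{j(a)}(\lambda)-o_a\lambda\big|\le\eta,\qquad|o_a|\le\Psi_a.\tag{8}$$
Since $f_0=0$, we start with $g_0=o_0=0$. We consider two cases.

*Case 1: cell $a$ is not good.* Allow only option $2$ in $A_a$ and only option $1$ in $B_a$. Take $\theta_2=0$ and $c_a=0$. By Eq. 7,
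$$f_a=\kappa f_{a-1}+\lambda\big(d(A_a,2)-d(B_a,1)\big).$$
Hence Eq. 8 holds with $g_a=\kappa g_{a-1}$ and $o_a=\kappa o_{a-1}+d(A_a,2)-d(B_a,1)$. In particular, $g_a=0$ before the first good cell.

*Case 2: cell $a$ is good.* Put $j=j(a-1)$. Apply Lemma 11 with $o=o_{a-1}$, taking $\tau=G$ if $j=0$ and $\tau=0$ otherwise.

In $A_a$ allow the two options $x$ and $x'$. Only the state $z_a$ at which their words diverge has two allowed actions. In $B_a$ allow only the option $\bar x=(x+x')/2$.

Let $\delta_a(\lambda)$ be the value of option $x$ in $A_a$ minus the value of option $x'$. By Eq. 7,
$$\delta_a(\lambda)=\lambda(\chi_x-\chi_{x'})+\kappa(x-x')f_{a-1}(\lambda).$$
Put $G_a=G$ if $j=0$, and $G_a=\kappa(x-x')g_{a-1}$ otherwise. Substitute Eq. 8 for $a-1$, and use Lemma 11 and $\kappa|x-x'|\le1/2$. This gives
$$|\delta_a(\lambda)-G_aF_j(\lambda)|\le2\eta.\tag{9}$$

The minimum of two numbers is their mean minus half their distance. In Eq. 7, the terms involving cell $a-1$ are the same for the mean of the options $x,x'$ as for the option $\bar x$. Hence
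$$f_a(\lambda)=-\tfrac12|\delta_a(\lambda)|-c_a+o_a\lambda,\qquad o_a\triangleq\tfrac12(\chi_x+\chi_{x'})-d(B_a,\bar x).$$
Note that $|o_a|\le\mu(A_a)+14+\mu(B_a)\le\Psi_a$. Set $c_a=g_a=-|G_a|/4$. Then $-\frac12|G_aF_j|-c_a=g_aF_{j+1}$, so Eq. 9 implies Eq. 8. This completes the induction.

At the first good cell $|g_a|=G/4$. Since $2\le|x-x'|<K$, each later cell multiplies $|g_a|$ by a factor in $[\kappa/2,1]$. By Eq. 4, every good cell therefore satisfies
$$G\ge|G_a|=4|g_a|\ge G(\kappa/2)^N\ge3\eta.$$

Let $a$ be the last good cell, so that $j=j(a-1)\ge N/30-1$. By Eq. 9, at the $2^j+1$ points where $F_j=\pm1$, the function $\delta_a$ alternates in sign and has absolute value at least $\eta$. The two allowed actions of $z_a$ differ in value by $\delta_a/\beta^l$, where $l$ is the depth of $z_a$. This gives $2^j$ alternations with margin $\eta$.

The allowed true costs are bounded by $G$, and $\|d\|=O(n)$. Hence the forbidden actions need only costs of size $O(n)$. ■

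### 6.5 Length of The Path

**Theorem 13** *Fix $k\ge2$ and $\beta\in(1/k,1)$. For every sufficiently large $n$ there is an irreducible transition function $P'$ on $n$ states, with $O(\sqrt n)$-bit probabilities, that has the following property. For every nonconstant $d$ there is a cost vector $c'$ with $O(n)$-bit entries such that uniqueness holds and $\Gamma^*(P',c',d)$ visits $2^{\Omega(\sqrt n)}$ policies before it reaches an optimal policy of the MDP.*

**Proof:** The margin $\eta=2^{-\Theta(\sqrt n)}$ and the bound $H=O(n)$ on $\|c\|+\|d\|$ do not depend on $d$. Hence neither does the number $\varepsilon=2^{-\Theta(\sqrt n)}$ of Lemma 5. Round each distribution $P(\cdot|x,u)$ to a distribution with positive $O(\sqrt n)$-bit entries, within $\ell_1$-distance $\varepsilon$. The resulting $P'$ is irreducible and does not depend on $d$.

Let $d$ be nonconstant for $P'$, and normalize it with respect to $P'$. The result is a nonzero vector with $d(x,0)=0$ for all $x$, which is all that Sec. 6.3 requires. After a positive rescaling of $d$, Lemma 12 gives $2^{\Omega(\sqrt n)}$ alternations for $P$. Lemma 5 then supplies $c'$. ■

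**Corollary 14** *Fix $k\ge2$ and $\beta\in(0,1)$. If $\beta\le1/k$, then $\operatorname{len}(n)\le n(k-1)+1$. If $\beta>1/k$, then $\operatorname{len}(n)=2^{\Theta(\sqrt n)}$.*

**Proof:** Combine Theorems 3, 4 and 13. ■

## 8 Discussion

The guarantee of [17] is that one artificial constraint gives a short path for all cost vectors. For $\beta\le1/k$, this guarantee needs no coupling property. For every larger $\beta$, some restriction on the transitions is necessary, and without one the optimal guarantee is $2^{\Theta(\sqrt n)}$.

The square root has the same origin in both bounds. A path with $N$ folds needs about $N$ cancellations of about $N$ bits each, whereas a policy holds only $O(n)$ bits. When the transitions may be fitted to $d$, as in Proposition 6, the cancellations are free and the length is exponential.

Theorem 13 chooses $c$ after $d$. It does not apply to constraints computed from $c$, nor to the expected length when $d$ is drawn at random after $c$ is fixed. The weights in Lemma 8 are obtained by the probabilistic method, and the constant in the lower bound deteriorates as $\beta$ approaches $1/k$. Finally, Theorem 4 contains the factor $(1-\beta)^{-2}$, so it gives no bound in the expected average cost model.

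## A Proof That Random Subset Sums Are Dense

**Proof of Lemma 7.** We follow the volume growth argument of [11, 3], using a moving interval. Let $\zeta=2^{-L-2}$. Reveal $Y_1,\dots,Y_t$ one at a time. Let $E$ be the union of the intervals $[y,y+\zeta]$ over the subset sums $y$ of the numbers revealed so far. Revealing $Y$ replaces $E$ by $E'=E\cup(E+Y)$. We maintain an interval $I$, initially $[0,1]$, and write $|\cdot|$ for Lebesgue measure.

*First phase.* Here $|I|=1$. Let $v=|E\cap I|$, which initially equals $\zeta$. The phase lasts while $v<1-\zeta$. Define
$$\psi(y)\triangleq\big|\big((E\cap I)+y\big)\cap(I\setminus E)\big|.$$
By Fubini's theorem, $\int_{-1}^1\psi=v(1-v)$. Also, $\psi\le\min\{v,1-v\}\le2v(1-v)$. We have
$$|E'\cap I|\ge v+\psi(Y),\qquad|E'\cap(I+Y)|\ge v+\psi(-Y).$$
Replace $I$ by the better of $I$ and $I+Y$. Then $v$ increases by at least $\bar\psi(Y)$, where $\bar\psi(y)\triangleq\max\{\psi(y),\psi(-y)\}$.

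The integral of $\bar\psi$ over $[0,1]$ is at least $v(1-v)/2$. Let $\gamma$ be the measure of the set $\{y\in[0,1]:\bar\psi(y)\ge v(1-v)/4\}$. Then $2\gamma+(1-\gamma)/4\ge1/2$, so $\gamma\ge1/7$. Call the step a *success* if $Y$ falls in this set. Given the past, this has probability at least $1/(7w)=p$.

A success multiplies $v/(1-v)$ by at least $(5-v)/(4-v)\ge5/4$, and no step decreases it. Since $(5/4)^7>4$, the phase ends after at most $7(L+2)$ successes. At that time $|I\setminus E|\le\zeta$. Every point of $I$ is then within $\zeta$ of $E$, and hence within $2\zeta$ of a subset sum.

*Second phase.* Call a step a success if $Y\in[1/2,1]$. This has probability at least $1/(2w)\ge p$. After a success, replace $I$ by $I\cup(I+Y)$. This is an interval, it is longer by at least $1/2$, and the subset sums are $2\zeta$-dense in it.

The total number of successes stochastically dominates a binomial variable with parameters $t$ and $p$. By Chernoff's bound, it is at least $pt/2$ except with probability $\exp(-pt/8)$. Since $7(L+2)\le pt/4$, at least $pt/4$ successes then occur in the second phase. The final interval has length at least $pt/8$, as required. ■
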